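# Optimal Acceleration of Remotest Set Control String-Averaging in Feasibility-Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a string-averaging (SA) method with remotest operator control (ROC), each string reports only its most violated constraint, and the reports are convexly combined. We determine how much can be gained from other combining steps when the operators are the projections onto $m\ge2$ closed and convex sets with a nonempty intersection in a real Hilbert space. Let $R$ be the distance from the starting point to the intersection. The classical remotest set method can need a number of reports of order $R^2/\varepsilon^2$ to come within $\varepsilon$ of every set, even when $m=2$. We construct a deterministic combining step with memory which, for $\varepsilon\le R$, needs
$$O\big(\min\{R^2/\varepsilon^2,\ \sqrt m\,R/\varepsilon\}\big)$$
reports, each consisting of a remotest projection and its index. It requires neither regularity of the sets nor knowledge of $R$. In infinite dimensions and for $\varepsilon<R/19$, this is optimal up to an absolute constant among deterministic methods, however their strings are chosen. If the indices are withheld, the same bound holds up to the square root of a logarithm. For a linearly regular family with constant $\kappa$, the residual is halved every $O(\min\{\kappa^2,\sqrt m\,\kappa\})$ reports.

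**Keywords:** String-averaging; Remotest set control; Convex feasibility problem; Acceleration; Oracle complexity; Greedy methods.

## 1 Introduction

The convex feasibility problem asks for a point in the intersection $F\neq\emptyset$ of closed and convex sets $C_1,\dots,C_m$. One of the oldest ways to solve it is to project repeatedly onto the set farthest from the current iterate [1, 20, 11]; see also [3, 5]. Another is the string-averaging (SA) scheme [7, 9, 2], which processes several strings of sets in parallel and then combines their end-points.

Censor, Nisenbaum and Reich [8] recently joined these two ideas. Their Skeletal SA scheme leaves open both the response of a string and the way the responses are combined. In their remotest operator control (ROC) version, a string responds with its farthest operator and the responses are convexly combined. They prove strong convergence under bounded regularity, and they close by asking about combining steps other than convex combinations.

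We answer the quantitative form of this question for projections: *how many ROC responses does the best combining step need?* Put
$$G(x):=\max_{1\le i\le m}d(x,C_i),\qquad R:=d(x^0,F),$$
and suppose that a point with $G(x)\le\varepsilon$ is sought. The classical method needs $O(R^2/\varepsilon^2)$ responses. Nesterov's minimax method [22, Section 2.3], applied to the functions $\frac12d(\cdot,C_i)^2$, needs $O(R/\varepsilon)$ iterations. It receives all $m$ projections in each of them, and hence uses $O(mR/\varepsilon)$ responses. We show that the correct order is
$$\min\{R^2/\varepsilon^2,\ \sqrt m\,R/\varepsilon\}. \tag{1.1}$$
The upper bound (Theorem 10) holds in every real Hilbert space and uses a single fixed string. The lower bound (Theorem 12) holds in infinite dimensions, for $m\ge2$ and $\varepsilon<R/19$. It applies to all deterministic methods, including those which choose their strings adaptively.

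The main method uses the index of the remotest set, which ROC computes anyway. If only the end-points are reported, we lose at most the square root of a logarithm (Theorem 15). The same argument applies to systems of Lipschitz, smooth convex inequalities under the most violated constraint control (Theorem 16).

Our measure of cost is the number of responses which reach the combining step. An exhaustive search for the remotest set takes $m$ distance evaluations, and we do not claim to reduce the total number of such evaluations below that of Nesterov's method.

Greedy selection is known to be hard to reconcile with acceleration. The accelerated greedy coordinate methods of [19, 17] obtain their guarantees from an additional random coordinate or an additional hypothesis. Polynomial acceleration of alternating projections is studied in [26].

Two lines of work are closest to ours. First, Carmon, Jambulapati, Jin and Sidford [6] minimize a maximum of $m$ convex, 1-Lipschitz, $O(1/\varepsilon)$-smooth functions with $m(R/\varepsilon)^{2/3}+\sqrt m\,R/\varepsilon$ evaluations, up to logarithmic factors. Their method is randomized and chooses which function to evaluate. Second, Han and Lewis [12], Zhang and Sra [25], and Lin and Zhang [16] exploit piecewise smoothness when only the active piece is seen. The last two works treat a wider class of functions than we do. To our knowledge, their bounds grow at least linearly with the number of pieces.

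Several of our ingredients are borrowed. The outer loop is an accelerated level scheme in the spirit of [13], and its length is balanced against the inner work as in [15]. The replacement of a stored inequality is a dual coordinate step as in [23]. Logarithmic barriers [10] and centers of gravity [14] are classical tools of cutting plane methods, and the lower bound uses the resisting oracle technique of [21]. The new point is that a barrier with one inequality per set makes every rejected proposal raise a potential by a fixed amount, whichever set turns out to be the remotest. Moreover, an outer step costs this potential only as much as $O(m)$ rejections gain.

Section 2 collects the tools that we need. Section 3 describes the algorithmic schemes, Section 4 contains the main results, and Section 5 lists some remaining questions.

## 2 Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $I:=\{1,\dots,m\}$, and $(C_i)_{i\in I}$ are closed and convex subsets of $\mathcal H$ with $F:=\bigcap_{i\in I}C_i\ne\emptyset$. The projection $P_i$ onto $C_i$ satisfies
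$$\langle y-P_iy,\,x-P_iy\rangle\le0,\qquad \|P_iy-x\|^2\le\|y-x\|^2-d(y,C_i)^2 \tag{2.1}$$
for all $y\in\mathcal H$ and $x\in C_i$; see, e.g., [4]. The function $G$ is convex and continuous, and it vanishes exactly on $F$. The family is *$\kappa$-linearly regular* if $d(x,F)\le\kappa G(x)$ for all $x\in\mathcal H$. We call the gradient of a continuous affine function its *slope*. All logarithms are natural.

**Definition 1.** A *cut* of $C_i$ is a continuous affine function $\ell:\mathcal H\to\mathbb R$ such that $\ell\le0$ on $C_i$ and the slope of $\ell$ has norm at most $1$.

The zero function is a cut, and a convex combination of cuts of $C_i$ is a cut of $C_i$. By (2.1), every $y\notin C_i$ yields the *tangent cut*
$$\hat\ell(x):=\langle h,\,x-P_iy\rangle,\qquad h:=\frac{y-P_iy}{\|y-P_iy\|}, \tag{2.2}$$
for which $\hat\ell(y)=d(y,C_i)$.

**Lemma 2.** *Let $\ell$ be a cut of $C_i$ with slope $g$, let $y\in\mathcal H$, and put $e:=y-P_iy$. Then $\ell(y)\le d(y,C_i)$. Moreover, if $\rho>0$ and $\rho\ge\|e\|$, then*
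$$\ell(y)\le\rho-\frac\rho2\,\|g-e/\rho\|^2 .$$

*Proof.* We have $\ell(y)=\ell(P_iy)+\langle g,e\rangle\le\langle g,e\rangle\le\|e\|$. Both $g$ and $e/\rho$ lie in the unit ball, so $2\langle g,e/\rho\rangle\le2-\|g-e/\rho\|^2$. ∎

The rest of this section is needed only for the methods which do not use indices.

**Definition 3.** Fix $x^0\in\mathcal H$ and $\theta>0$. Let $K$ be an intersection of finitely many closed half-spaces. Choose a finite-dimensional subspace $V$ containing their normals, and let $\zeta$ be a centered Gaussian vector in $V$ with covariance $\theta\,\mathrm{Id}$. The *mass* of $K$ and, when it is positive, the *centroid* of $K$ are
$$\gamma(K):=\Pr(x^0+\zeta\in K),\qquad c(K):=x^0+\mathbb E[\,\zeta\mid x^0+\zeta\in K\,].$$

Neither depends on $V$, because the component of $\zeta$ orthogonal to the normals is centered and independent of the event. In particular, $c(\mathcal H)=x^0$.

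**Proposition 4.** *With the notation of Definition 3, the following statements hold.*

*(i) If $\gamma(K)>0$ and a closed half-space $E$ does not contain $c(K)$, then $\gamma(K\cap E)\le(1-1/e)\gamma(K)$.*

*(ii) For finitely many $a_j\in V$ and $t_j>0$,*
$$\Pr(|\langle a_j,\zeta\rangle|\le t_j\text{ for all }j)\ge\prod_j\Pr(|\langle a_j,\zeta\rangle|\le t_j).$$

*(iii) If $S=-S$ is a Borel subset of $V$ and $b\in V$, then $\Pr(\zeta\in b+S)\ge e^{-\|b\|^2/(2\theta)}\Pr(\zeta\in S)$.*

Part (i) follows from Grünbaum's inequality for log-concave densities: a half-space containing the mean has probability at least $1/e$ [18, Lemma 5.12]. Part (ii) is Šidák's inequality [24]. For (iii), the symmetry of $S$ shows that the left-hand side equals $e^{-\|b\|^2/(2\theta)}\,\mathbb E[\mathbf 1_S(\zeta)\cosh(\langle b,\zeta\rangle/\theta)]$.

## 3 The Algorithmic Schemes

### 3.1 ROC methods with a general combining step

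**Definition 5.** A *string* is a nonempty subset $I_t\subseteq I$. Its *response* at $y\in\mathcal H$ is the pair $(i,P_iy)$, where $i$ is the smallest index which maximizes $d(y,C_i)$ over $I_t$. A *ROC method* is a deterministic procedure which starts from $x^0$, repeatedly chooses a string and a point, receives the response, and finally outputs a point. Every choice may depend on all earlier responses.

This is the Skeletal SA scheme of [8] with ROC strings, where the combining step is allowed to have memory and to see the indices. Our methods use only the string $I$, whose response at $y$ also gives $G(y)$. If several strings covering $I$ are prescribed, then the response of $I$ is obtained by comparing theirs. In that case our upper bounds are bounds on the number of SA iterations.

**Example 6.** Let $0<\varepsilon<R/2$, and let $C_1,C_2$ be lines through the origin of $\mathbb R^2$ which meet at an angle with sine $2\varepsilon/R$. Start the classical remotest set method at $x^0\in C_1$ with $\|x^0\|=R$. Then
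$$G(x^k)^2=4\varepsilon^2(1-4\varepsilon^2/R^2)^k .$$
Hence $G(x^k)>\varepsilon$ for all $k\le R^2/(8\varepsilon^2)$.

### 3.2 The averaging scheme

Both of our combining steps build their output as the mean of $n$ accepted proposals. They differ only in the rule which makes the proposals.

> **Algorithm 1. The averaging scheme**
>
> **Initialization:** Choose $x^0\in\mathcal H$, $\varepsilon>0$ and an integer $n\ge1$. Put $\sigma:=\varepsilon/2$ and $k:=1$.
>
> **Iterative Step:** Given the accepted points $v^1,\dots,v^{k-1}$, write
> $$y_k(u):=(v^1+\dots+v^{k-1}+u)/k .$$
> (i) Obtain a proposal $v$, and request the response of $I$ at $y:=y_k(v)$.
>
> (ii) If $kG(y)>(n+k)\sigma$, then *reject* $v$.
>
> (iii) Otherwise *accept* $v$ and set $v^k:=v$. If $k=n$, output $y$. If $k<n$, increase $k$ by one.

We call $k$ the *stage*. The output satisfies $G(y)\le2\sigma=\varepsilon$, so only the number of rejections has to be estimated.

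### 3.3 The barrier rule

Put
$$\tau:=n\sigma^2/3,\qquad \Lambda:=2\tau/\sigma .$$
The rule stores a point $w\in\mathcal H$. For each $i\in I$, it also stores a number $\lambda_i>0$ and one cut $\ell_i$ of $C_i$, whose slope is denoted by $g_i$. These data and the stage $k$ determine
$$v:=w-\sum_{i\in I}\lambda_ig_i,\qquad s_i(u):=\big(n+k-\tfrac12\big)\sigma-k\,\ell_i(y_k(u)). \tag{3.1}$$
The point $v$ and the *slack functions* $s_i$ are recomputed whenever the data change. The slope of $s_i$ is $-g_i$.

> **Algorithm 2. The barrier rule**
>
> **Initialization:** Put $w:=x^0$, and $\ell_i:=0$, $\lambda_i:=\Lambda/(2n+1)$ for all $i\in I$.
>
> **Proposal:** Solve for $\delta\in\mathbb R^m$ the linear system
> $$\lambda_is_i(v)+\sum_{j\in I}\langle\lambda_ig_i,\lambda_jg_j\rangle\,\delta_j=\tau(1-\delta_i),\qquad i\in I. \tag{3.2}$$
> If $\|\delta\|_\infty>\frac12$, take a *damped step*: multiply each $\lambda_i$ by $1+\delta_i/(4\|\delta\|_\infty)$, and return to (3.2). Otherwise take a *full step*: multiply each $\lambda_i$ by $1+\delta_i$, and propose the resulting $v$.
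>
> **After a rejection** with response $(i,P_iy)$: Replace $\ell_i$ by $(1-t)\ell_i+t\hat\ell$, where $\hat\ell$ is the tangent cut (2.2) and $t:=\min\{1,\,n\sigma/(2\lambda_i)\}$.
>
> **After an acceptance,** before $k$ is increased: Put $\eta_i:=\max\{\lambda_i-\Lambda,0\}$. Replace $w$ by $w-\sum_i\eta_ig_i$, and each $\lambda_i$ by $\lambda_i-\eta_i$.

The matrix of (3.2) is $\tau\,\mathrm{Id}$ plus a Gram matrix, so the system has a unique solution. Every step keeps $\lambda_i$ positive and keeps $\ell_i$ a cut of $C_i$.

The proposal step is Newton's method for the equations $\lambda_is_i(v)=\tau$. These say that every set has either a large multiplier or a large slack. In both cases, moving its cut toward a violated one makes substantial progress.

### 3.4 The centroid rule

The second rule uses only the end-points $P_iy$ and never the indices.

> **Algorithm 3. The centroid rule**
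>
> **Initialization:** Put $K:=\mathcal H$, and take $\theta:=n\sigma^2/4$ in Definition 3.
>
> **Proposal:** Propose $v:=c(K)$.
>
> **After a rejection** at stage $k$ with tangent cut $\hat\ell$: Replace $K$ by
> $$K\cap\{u\in\mathcal H\mid k\,\hat\ell(y_k(u))\le(n+k)\sigma\}.$$

### 3.5 The accelerated ROC method

The best value of $n$ depends on $R$, and we find it by doubling.

> **Algorithm 4. The accelerated ROC method**
>
> **Initialization:** Choose $x^0\in\mathcal H$ and $\varepsilon>0$. Run the classical remotest set method from $x^0$ for at most $m$ responses. If a queried point satisfies $G\le\varepsilon$, output it and stop.
>
> **Iterative Step:** For $n=1,2,4,\dots$, run Algorithm 1 afresh from $x^0$ with the barrier rule. Abandon the run if it calls for more than $23mn$ responses or more than $161mn$ linear systems. Return the output of the first run which is completed.

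## 4 Main Results

We first analyze the barrier rule, then prove the lower bound, and finally dispense with the indices. We write $z:=P_Fx^0$ and $R:=\|x^0-z\|$.

**Lemma 7.** *At stage $k$ of Algorithm 1, every cut $\ell$ of any of the sets satisfies*
$$\sum_{j<k}\ell(v^j)\le(n+k-1)\sigma .$$
*In addition, $kG(y_k(z))\le(n+k-1)\sigma$.*

*Proof.* For $k=1$ both left-hand sides vanish. For $k\ge2$, let $\bar x$ be the mean of $v^1,\dots,v^{k-1}$. Since $v^{k-1}$ was accepted, $(k-1)G(\bar x)\le(n+k-1)\sigma$. By Lemma 2,
$$\sum_{j<k}\ell(v^j)=(k-1)\ell(\bar x)\le(k-1)G(\bar x).$$
Since $G$ is convex and $G(z)=0$, we also have $kG(y_k(z))\le(k-1)G(\bar x)$. ∎

Because $k\ell_i(y_k(u))=\sum_{j<k}\ell_i(v^j)+\ell_i(u)$, the function $s_i+\ell_i$ is constant. Lemma 7 gives
$$s_i+\ell_i=\big(n+k-\tfrac12\big)\sigma-\sum_{j<k}\ell_i(v^j)\ge\frac\sigma2. \tag{4.1}$$

We now define the potential. Let $W$ be the affine function which is initially zero and to which $\sum_i\eta_i\ell_i$ is added after each acceptance. Its slope is $x^0-w$, and $W(z)\le0$. Put
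$$Q(u):=\frac12\|u-x^0\|^2+W(u)-\sum_{i\in I}\lambda_is_i(u),\qquad D:=\min_{u\in\mathcal H}Q(u)+\tau\sum_{i\in I}\Big(1+\log\frac{\lambda_i}\Lambda\Big).$$
By (3.1), $\nabla Q(u)=u-v$, and so $Q(u)=Q(v)+\frac12\|u-v\|^2$. Consequently, adding to $Q$ an affine function $a$ with slope $b$ changes $\min Q$ by
$$a(v)-\tfrac12\|b\|^2. \tag{4.2}$$

**Lemma 8.** *During a run of Algorithm 1 with the barrier rule, the following statements hold.*

*(i) Initially, $D=-\tau m\log(2n+1)$. At all times, $D\le\frac12R^2-\frac12\|v-z\|^2$.*

*(ii) A damped step increases $D$ by at least $\tau/16$. A full step does not decrease $D$, and after it*
$$\tfrac34\tau\le\lambda_is_i(v)\le\tau\qquad\text{for all }i\in I. \tag{4.3}$$

*(iii) The update after a rejection increases $D$ by at least $3\tau/8$.*

*(iv) The update after an acceptance, together with the passage to stage $k+1$, decreases $D$ by at most $2\tau m$.*

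*Proof.* (i) Initially, $v=x^0$ and $\lambda_is_i(v)=\tau$, which gives the first claim. By (4.1) and $\ell_i(z)\le0$, we always have $s_i(z)\ge\sigma/2$. Hence
$$\lambda_is_i(z)\ge\tau\,\frac{\lambda_i}\Lambda\ge\tau\Big(1+\log\frac{\lambda_i}\Lambda\Big).$$
The second claim now follows from $\min Q=Q(z)-\frac12\|z-v\|^2$ and $W(z)\le0$.

(ii) Both steps multiply $\lambda_i$ by $1+t\delta_i$, where $0<t\le1$ and $t\|\delta\|_\infty\le\frac12$. This adds to $Q$ the function $-t\sum_i\lambda_i\delta_is_i$, whose slope is $tb$ with $b:=\sum_i\lambda_i\delta_ig_i$. Multiplying (3.2) by $\delta_i$ and summing over $i$, we get
$$-\sum_i\lambda_i\delta_is_i(v)=\|b\|^2+\tau\|\delta\|_2^2-\tau\sum_i\delta_i .$$
We have $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$. By (4.2), the change in $D$ is therefore at least
$$\Big(t-\frac{t^2}2\Big)\|b\|^2+\tau(t-t^2)\|\delta\|_2^2\ge0 .$$
In a damped step, $t=1/(4\|\delta\|_\infty)<\frac12$. The change is then at least $\tau t\|\delta\|_\infty^2/2=\tau\|\delta\|_\infty/8>\tau/16$.

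In a full step, $v$ moves to $v-b$. By (3.2),
$$s_i(v-b)=s_i(v)+\langle g_i,b\rangle=\tau(1-\delta_i)/\lambda_i .$$
The new product of multiplier and slack is thus $\tau(1-\delta_i^2)$, which proves (4.3).

(iii) Let $(i,P_iy)$ be the response and $\rho:=d(y,C_i)=G(y)$, so that $k\rho>(n+k)\sigma$. Let $h$ be the slope of $\hat\ell$, and put
$$\mu:=t\lambda_i=\min\{\lambda_i,\,n\sigma/2\},\qquad\Delta:=k(\rho-\ell_i(y)).$$
By (3.1) and by Lemma 2, respectively,
$$\Delta>\frac\sigma2+s_i(v),\qquad \Delta\ge\frac{k\rho}2\|h-g_i\|^2\ge\frac{n\sigma}2\|h-g_i\|^2. \tag{4.4}$$
The update adds to $Q$ the function $u\mapsto\mu k(\hat\ell-\ell_i)(y_k(u))$. This function has the value $\mu\Delta$ at $v$ and the slope $\mu(h-g_i)$. By (4.2) and (4.4), $D$ increases by
$$\mu\Delta-\frac{\mu^2}2\|h-g_i\|^2\ge\mu\Delta\Big(1-\frac\mu{n\sigma}\Big)\ge\frac{\mu\Delta}2 .$$
The rejected point was proposed after a full step, so (4.3) holds and $s_i(v)>0$. If $\mu=\lambda_i$, then $\mu\Delta/2\ge\lambda_is_i(v)/2\ge3\tau/8$. If $\mu=n\sigma/2$, then $\mu\Delta/2\ge n\sigma^2/8=3\tau/8$.

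(iv) The update leaves $v$ unchanged and adds $\sum_i\eta_i(\ell_i+s_i)$ to $Q$. By (4.1), this is a constant which is at least $\frac\sigma2\sum_i\eta_i$. The logarithmic part of $D$ decreases by
$$\tau\sum_i\log(1+\eta_i/\Lambda)\le\frac\sigma2\sum_i\eta_i .$$
Thus the update does not decrease $D$. After it, $\lambda_i\le\Lambda$, and (4.3) shows that $\lambda_is_i(v)\le\tau$.

The passage to stage $k+1$, with $v^k=v$, adds the constant $\sigma-\ell_i(v)$ to $s_i$. By (4.1), this constant is at most $\sigma/2+s_i(v)$. Hence $D$ decreases by at most
$$\sum_i\lambda_i\Big(\frac\sigma2+s_i(v)\Big)\le m\Big(\frac{\Lambda\sigma}2+\tau\Big)=2\tau m .\qquad∎$$

**Lemma 9.** *For every $n\ge1$, Algorithm 1 with the barrier rule terminates after at most*
$$B_n:=7mn+\frac{16R^2}{n\varepsilon^2}$$
*responses and at most $7B_n$ linear systems. Its output $x$ satisfies $G(x)\le\varepsilon$ and $\|x-z\|^2\le R^2+\frac38mn^2\varepsilon^2$.*

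*Proof.* Suppose that $N_r$ rejections and $N_d$ damped steps have been processed so far. There are at most $n-1$ changes of stage, and $\log(2n+1)+2(n-1)\le\frac94n$. Lemma 8 therefore yields
$$\frac{3\tau}8N_r+\frac\tau{16}N_d+\frac12\|v-z\|^2\le\frac12R^2+\frac94\tau mn .$$
Since $\tau=n\varepsilon^2/12$, it follows that
$$N_r\le6mn+\frac{16R^2}{n\varepsilon^2},\qquad N_d\le6B_n,\qquad\|v-z\|^2\le R^2+\frac38mn^2\varepsilon^2 .$$
There are at most $n$ acceptances, and there is one full step per response. This proves termination and both counts. The output is the mean of the accepted points, so it obeys the same distance bound as they do. ∎

**Theorem 10.** *Let $C_1,\dots,C_m$ be closed and convex subsets of a real Hilbert space with a nonempty intersection $F$. Let $x^0\in\mathcal H$, $R:=d(x^0,F)$ and $\varepsilon>0$. Then Algorithm 4 outputs a point $x$ with $G(x)\le\varepsilon$ and $\|x-P_Fx^0\|\le2R$ after at most*
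$$1+93\min\Big\{\frac{R^2}{\varepsilon^2},\ \frac{\sqrt m\,R}\varepsilon\Big\}$$
*responses. The number of $m\times m$ linear systems that it solves is at most seven times this bound.*

*Proof.* By (2.1), each classical step from a point with $G>\varepsilon$ decreases the squared distance to $z$ by more than $\varepsilon^2$. The number of such steps in the initialization is thus at most $\min\{m,R^2/\varepsilon^2\}$. A minimum of two numbers does not exceed their geometric mean, so this is at most (1.1). The classical iterates also stay within $R$ of $z$. This proves the theorem when the initialization produces the output.

Otherwise $m<R^2/\varepsilon^2$. Then
$$n_*:=\frac R{\sqrt m\,\varepsilon}>1,$$
and (1.1) equals $mn_*$. If $n\ge n_*$, then $B_n\le23mn$, so the run with this $n$ is completed by Lemma 9. Hence every $n$ which is tried is less than $2n_*$, and the sum of these values is less than $4n_*$. The total number of responses is at most $m+92mn_*\le93mn_*$, and the number of linear systems is at most $7\cdot92mn_*$. Finally, Lemma 9 gives
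$$\|x-z\|^2\le R^2+\tfrac38\cdot4mn_*^2\varepsilon^2=\tfrac52R^2 .\qquad∎$$

For a $\kappa$-linearly regular family, (2.1) shows that the classical method halves the distance to $F$ every $O(\kappa^2)$ responses. Restarting Algorithm 4 gives a faster rate when $\kappa$ is large compared with $\sqrt m$, and $\kappa$ need not be known.

**Corollary 11.** *Suppose that the family is $\kappa$-linearly regular. Let $x^{j+1}$ be the output of Algorithm 4 started at $x^j$ with $\varepsilon=G(x^j)/2$, and let $x^{j+1}:=x^j$ if $G(x^j)=0$. Then each restart uses at most $2+372\min\{\kappa^2,\sqrt m\,\kappa\}$ responses, and $G(x^j)\le2^{-j}G(x^0)$. The sequence converges strongly to some $x^*\in F$, and*
$$\|x^j-x^*\|\le6\kappa\,2^{-j}G(x^0).$$

*Proof.* One response gives $G(x^j)$. Since $d(x^j,F)/\varepsilon\le2\kappa$, the count follows from Theorem 10. The same theorem gives $G(x^{j+1})\le G(x^j)/2$ and
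$$\|x^{j+1}-x^j\|\le3d(x^j,F)\le3\kappa\,2^{-j}G(x^0).$$
Thus the sequence is Cauchy and satisfies the stated estimate. Its limit lies in $F$ because $G$ is continuous. ∎

Next we show that no choice of strings or of combining steps improves these orders.

**Theorem 12.** *Let $\dim\mathcal H=\infty$, $m\ge2$, $R>0$ and $N\ge1$. Consider a ROC method which uses at most $N$ responses, and denote its output by $x$. The method may depend on $m,R,N$ and, in (ii), on $\kappa$.*

*(i) There are closed affine subspaces $C_1,\dots,C_m$ with $d(x^0,F)=R$ for which*
$$G(x)\ge\frac R{19}\min\Big\{\frac1{\sqrt N},\ \frac{\sqrt m}N\Big\}.$$

*(ii) For every $\kappa\ge4$, there is a $\kappa$-linearly regular family of $m$ closed affine subspaces with $d(x^0,F)=R$ for which*
$$d(x,F)\ge R\exp\Big(-\frac{23N}{\min\{\kappa^2,\sqrt m\,\kappa\}}\Big).$$

*Proof.* By translation, we may assume that $x^0=0$. Fix an integer $p$ with $1\le p\le m/2$ and a number $\kappa\ge4\sqrt p$. Put $q:=1-2\sqrt p/\kappa\in[\frac12,1)$, and define $c_0>0$ by $pc_0^2\sum_{l\ge1}q^{2l}=R^2$.

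Let $(e_{j,l})$, where $1\le j\le p$ and $l\ge1$, be an orthonormal family to be chosen below. For $u\in\mathcal H$, write $u_{j,l}:=\langle u,e_{j,l}\rangle$ and $u_{j,0}:=c_0$. Define
$$C_{2j-1}:=\{u\mid u_{j,l}=qu_{j,l-1}\text{ for all odd }l\ge1\},$$
$$C_{2j}:=\{u\mid u_{j,l}=qu_{j,l-1}\text{ for all even }l\ge2\},$$
and let $C_i:=\mathcal H$ for $i>2p$. Then $F=\{u\mid u_{j,l}=c_0q^l\text{ for all }j,l\}$, and $d(0,F)=R$.

The normals of the equations defining any one of these sets are mutually orthogonal, and their squared norms are at most $2$. Put $\xi_{j,l}:=u_{j,l}-c_0q^l$, so that $\xi_{j,0}=0$. By the triangle inequality for square-summable sequences,
$$2p\,G(u)^2\ge\sum_{i\le2p}d(u,C_i)^2\ge\frac12\sum_{j,l}(\xi_{j,l}-q\xi_{j,l-1})^2\ge\frac{(1-q)^2}2\,d(u,F)^2 .$$
Thus the family is $\kappa$-linearly regular.

We choose the vectors $e_{j,l}$ while the method runs. Each new vector is taken orthogonal to the vectors already chosen and to all points queried so far, including the current one. Suppose that $e_{j,1},\dots,e_{j,n_j}$ have been chosen for each $j$, where initially $n_j=0$, and that a string is queried at $y$.

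All the coordinates $y_{j,l}$ are already determined, because those with $l>n_j$ will be zero. Hence so are all the distances $d(y,C_i)$ and the index $i$ of the response. If $i>2p$, then $P_iy=y$. If $i\in\{2j-1,2j\}$, then $y$ satisfies the equations of $C_i$ with $l\ge n_j+2$. Therefore $P_iy$ is determined as soon as we choose the single vector $e_{j,n_j+1}$. We choose it and increase $n_j$ by one.

When the method stops, $\sum_jn_j\le N$. We choose all the remaining vectors orthogonal to the output $x$ as well. Every response given is then the true response for the resulting family. By Jensen's inequality,
$$d(x,F)^2\ge\sum_j\sum_{l>n_j}c_0^2q^{2l}=\frac{R^2}p\sum_jq^{2n_j}\ge R^2q^{2N/p}.$$
Since $q\ge e^{-2(1-q)}$ on $[\frac12,1]$, we obtain
$$\kappa G(x)\ge d(x,F)\ge R\exp\Big(-\frac{4N}{\kappa\sqrt p}\Big). \tag{4.5}$$

For (i), take $p:=\min\{\lfloor m/2\rfloor,N\}$ and $\kappa:=4N/\sqrt p\ge4\sqrt p$. Then (4.5) gives $G(x)\ge R\sqrt p/(4eN)$. It remains to note that $p\ge\min\{m,N\}/3$ and $4e\sqrt3<19$.

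For (ii), take $p:=\min\{\lfloor m/2\rfloor,\lfloor\kappa^2/16\rfloor\}$. Then $p\ge\min\{m,\kappa^2\}/32$, and $4\sqrt{32}<23$. ∎

For $0<\varepsilon<R/19$, part (i) shows that a ROC method which guarantees $G(x)\le\varepsilon$ needs at least $1/361$ times (1.1) responses in the worst case. Hence Theorem 10 is optimal up to an absolute constant.

Similarly, let $\kappa\ge4$ and $0<\alpha\le1/\kappa$. Part (ii) and Corollary 11 show that reducing $d(\cdot,F)$ by the factor $\alpha$ takes, in the worst case, a number of responses of order $\min\{\kappa^2,\sqrt m\,\kappa\}\log(1/\alpha)$.

**Remark 13.** Theorem 10 cannot be extended to all the boundedly regular cutters considered in [8]. Indeed, let $T(y)$ be the remotest projection of $y$ for the family in Theorem 12(i) with $m=2N$. By (2.1), $T$ is a cutter with $\operatorname{Fix}T=F$ and $\|y-T(y)\|=G(y)$. It is boundedly regular because the family is linearly regular. Thus, even for one such operator, $N$ evaluations cannot guarantee a displacement below $R/(19\sqrt N)$ to a deterministic method.

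We turn to responses which consist of end-points only. The following lemma counts cuts through centroids. It says that a few narrow slabs cost a logarithm each, while one wide slab per cut can be absorbed.

**Lemma 14.** *In the setting of Definition 3, let $K_0:=\mathcal H$ and $K_j:=K_{j-1}\cap E_j$ for $1\le j\le N$, where $\gamma(K_{j-1})>0$ and $E_j$ is a closed half-space which does not contain $c(K_{j-1})$. Let $\|z-x^0\|\le R$ and $\beta\ge1$. Suppose that there are vectors $a_1,\dots,a_p$ of norm at most $\beta/\sqrt\theta$ and vectors $\nu_1,\dots,\nu_N$ of norm at most $1$ such that $z+u\in K_N$ whenever*
$$|\langle a_r,u\rangle|\le1\ \text{ for all }r\qquad\text{and}\qquad|\langle\nu_j,u\rangle|\le2\sqrt\theta\ \text{ for all }j .$$
*Then $\gamma(K_N)>0$ and*
$$N\le\frac54\Big(\frac{R^2}\theta+p\log(3\beta^2)\Big).$$

*Proof.* Take $V$ to contain $z-x^0$, the normals, and all the vectors $a_r$ and $\nu_j$. A standard normal variable $\xi$ satisfies
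$$\Pr(|\xi|\le2)>e^{-1/20},\qquad\Pr(|\xi|\le1/\beta)\ge\Pr(|\xi|\le1)/\beta>(3\beta^2)^{-1/2}.$$
Also, $1-1/e<e^{-9/20}$. The three parts of Proposition 4 now give
$$e^{-R^2/(2\theta)}\,(3\beta^2)^{-p/2}\,e^{-N/20}\le\gamma(K_N)\le e^{-9N/20}.$$
Taking logarithms completes the proof. ∎

**Theorem 15.** *Under the assumptions of Theorem 10, Algorithm 1 with the centroid rule is well defined and terminates after at most*
$$3mn\log(3n)+\frac{20R^2}{n\varepsilon^2} \tag{4.6}$$
*responses. Suppose that Algorithm 4 is run with the centroid rule, and that a run is abandoned when it calls for more than $23mn\log(3n)$ responses. Then, using end-points only, it finds a point with $G(x)\le\varepsilon$ after at most*
$$1+132\min\Big\{\frac{R^2}{\varepsilon^2},\ \frac{\sqrt m\,R}\varepsilon\Big\}\sqrt{\log\Big(6+\frac{6R}{\sqrt m\,\varepsilon}\Big)}$$
*responses.*

*Proof.* Consider the run up to its $N$-th rejection. For every stage $k$ reached and every $i\in I$, put
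$$T_k:=(n+k-1)\sigma,\qquad g_{i,k}:=\frac k{T_k}\big(y_k(z)-P_i\,y_k(z)\big).$$
Lemma 7 gives $\|g_{i,k}\|\le1$. These vectors appear only in the analysis.

Consider a rejection at stage $k$. Its tangent cut $\hat\ell$ has a unit slope $h$ and belongs to some set $C_i$. The half-space added to $K$ does not contain the rejected centroid $v$, because $k\hat\ell(y_k(v))=kG(y_k(v))>(n+k)\sigma$. Let $\nu$ be the unit vector in the direction of $h-g_{i,k}$, or zero if $h=g_{i,k}$. Apply Lemma 2 at the point $y_k(z)$ with $\rho=T_k/k$. For every $u\in\mathcal H$, we obtain
$$
\begin{aligned}
k\hat\ell(y_k(z+u))&\le T_k-\frac{T_k}2\|h-g_{i,k}\|^2+\langle g_{i,k},u\rangle+\langle h-g_{i,k},u\rangle\\
&\le T_k+\langle g_{i,k},u\rangle+\frac{\langle\nu,u\rangle^2}{2T_k}.
\end{aligned}
$$
Suppose that $|\langle g_{i,k},u\rangle|\le\sigma/2$ and $|\langle\nu,u\rangle|\le\sqrt n\,\sigma=2\sqrt\theta$. Since $T_k\ge n\sigma$, the right-hand side is then at most $(n+k)\sigma$, and so $z+u$ lies in the added half-space.

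Lemma 14 therefore applies, with $\beta=\sqrt n$ and with the at most $mn$ vectors $2g_{i,k}/\sigma$ as the $a_r$. By induction on $N$, the mass of $K$ stays positive, so all the centroids exist. Since $\theta=n\varepsilon^2/16$, we also get
$$N\le\frac{20R^2}{n\varepsilon^2}+\frac54mn\log(3n).$$
Adding the $n$ acceptances proves (4.6).

For the second claim, we may assume as in the proof of Theorem 10 that the initialization gives no output. Then $n_*=R/(\sqrt m\,\varepsilon)>1$. By (4.6), a run is completed if $n^2\log(3n)\ge n_*^2$. Let $\bar n$ be the first power of two with this property. Then $\bar n<2n_*$ and
$$\bar n^2\log(3\bar n)\le8n_*^2 .$$
The last inequality is clear for $\bar n=1$. For $\bar n\ge2$, it follows from the minimality of $\bar n$ and from $\log(3\bar n)\le2\log(3\bar n/2)$. The total number of responses is thus at most
$$m+46m\bar n\log(3\bar n)\le m+46\sqrt8\,mn_*\sqrt{\log(6n_*)}\le132\,mn_*\sqrt{\log(6n_*)} .\qquad∎$$

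The same argument applies to smooth convex inequalities when only the most violated one is reported. This is the ordinary first-order oracle of their maximum.

**Theorem 16.** *Let $f_1,\dots,f_m:\mathcal H\to\mathbb R$ be convex and $M$-Lipschitz, with $L$-Lipschitz gradients, where $L>0$. Put $f:=\max_if_i$, and suppose that $f(z)\le0$ for some $z$ with $\|z-x^0\|\le R$, where $R>0$. Assume that a query at $y$ returns $f(y)$ and $\nabla f_i(y)$ for some undisclosed $i$ with $f_i(y)=f(y)$. Then, for every $\varepsilon>0$ and $n\ge1$, a deterministic method which is given $L,\varepsilon,n$ finds a point with $f(x)\le\varepsilon$ after at most*
$$3mn\log\Big(3+\frac{3nM^2}{L\varepsilon}\Big)+\frac{20LR^2}{n\varepsilon}$$
*queries. For $n=\lceil\sqrt{LR^2/(m\varepsilon)}\,\rceil$, this is $O\big(m+\sqrt{mLR^2/\varepsilon}\big)$ times the displayed logarithm.*

*Proof.* Put $A_k:=k(k+1)/2$, $\sigma:=n\varepsilon/2$ and $\theta:=\sigma/(8L)$. Run Algorithm 1 with the proposals $v=c(K)$, starting from $K=\mathcal H$, and with the weighted means
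$$y_k(u):=\Big(\sum_{j<k}jv^j+ku\Big)\Big/A_k .$$
Accept $v$ if $A_kf(y_k(v))\le k\sigma$. The output then satisfies $f\le n\sigma/A_n\le\varepsilon$.

Let $\varphi_{i,k}(u):=A_kf_i(y_k(u))$. Its gradient is $2L$-Lipschitz and has norm at most $nM$. By convexity and the previous acceptance, $\varphi_{i,k}(z)\le(k-1)\sigma$. Put $g_{i,k}:=\nabla\varphi_{i,k}(z)$.

A rejection of $v$ supplies the linearization $a$ of some $\varphi_{i,k}$ at $v$, and $a(v)>k\sigma$. We intersect $K$ with $\{u\mid a(u)\le k\sigma\}$. Let $h$ be the slope of $a$. The standard inequality for smooth convex functions [4, Theorem 18.15] gives
$$a(z)\le\varphi_{i,k}(z)-\frac1{4L}\|h-g_{i,k}\|^2 .$$
With $\nu$ defined as in the proof of Theorem 15, it follows that
$$a(z+u)\le(k-1)\sigma+\langle g_{i,k},u\rangle+L\langle\nu,u\rangle^2 .$$
This is at most $k\sigma$ when $|\langle g_{i,k},u\rangle|\le\sigma/2$ and $|\langle\nu,u\rangle|\le2\sqrt\theta$. Lemma 14 now applies with the vectors $2g_{i,k}/\sigma$ and with $\beta^2=1+nM^2/(L\varepsilon)$. As before, it shows that all the centroids exist and bounds the number of rejections. Since $R^2/\theta=16LR^2/(n\varepsilon)$, adding the $n$ acceptances proves the claim. ∎

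## 5 Concluding Comments

The question of [8] about combining steps other than convex combinations has a sharp answer for projections, when cost is measured in ROC responses. For a fixed number of sets, a combining step with memory lowers the worst-case order from $R^2/\varepsilon^2$, that of the classical method, to $R/\varepsilon$. The price of seeing only the remotest set at each step is a factor $\sqrt m$, until it reaches the classical bound at $m\approx R^2/\varepsilon^2$. The barrier rule attains this order while storing $m$ cuts and $O(1)$ further vectors, and solving $m\times m$ linear systems. For general boundedly regular cutters no such acceleration is possible.

Several questions remain. We do not know whether the logarithm in Theorem 15 is necessary. Theorems 15 and 16 assume exact centroids, and we have not estimated the cost of approximating them. Our lower bound covers only deterministic methods. Finally, if $J$ strings respond in parallel, our upper and lower bounds on the number of iterations differ by a factor of order $J$, and we have not determined the exact dependence on $J$.

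## References

1. S. Agmon, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954), 382–392.
2. C. Bargetz, S. Reich and R. Zalas, Convergence properties of dynamic string averaging projection methods in the presence of perturbations, *Numer. Algorithms* 77 (2018), 185–209.
3. H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Rev.* 38 (1996), 367–426.
4. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
5. P. A. Borodin and E. Kopecká, Alternating projections, remotest projections, and greedy approximation, *J. Approx. Theory* 260 (2020), 105486.
6. Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, *Proc. COLT*, 2021.
7. Y. Censor, T. Elfving and G. T. Herman, Averaging strings of sequential iterations for convex feasibility problems, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 101–113.
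8. Y. Censor, A. Nisenbaum and S. Reich, Remotest operator control string-averaging methods in feasibility-seeking, arXiv:2611.30201, 2026.
9. Y. Censor and A. J. Zaslavski, Convergence and perturbation resilience of dynamic string-averaging projection methods, *Comput. Optim. Appl.* 54 (2013), 65–76.
10. J.-L. Goffin, Z.-Q. Luo and Y. Ye, Complexity analysis of an interior cutting plane method for convex feasibility problems, *SIAM J. Optim.* 6 (1996), 638–652.
11. L. G. Gubin, B. T. Polyak and E. V. Raik, The method of projections for finding the common point of convex sets, *USSR Comput. Math. Math. Phys.* 7 (1967), 1–24.
12. X. Y. Han and A. S. Lewis, Survey descent: a multipoint generalization of gradient descent for nonsmooth optimization, *SIAM J. Optim.* 33 (2023), 36–62.
13. G. Lan, Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization, *Math. Program.* 149 (2015), 1–45.
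14. A. Yu. Levin, On an algorithm for the minimization of convex functions, *Soviet Math. Dokl.* 6 (1965), 286–290.
15. H. Lin, J. Mairal and Z. Harchaoui, A universal catalyst for first-order optimization, *Proc. NeurIPS*, 2015.
16. Z. Lin and Z. Zhang, Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization, preprint, 2026.
17. F. Locatello, A. Raj, S. P. Karimireddy, G. Rätsch, B. Schölkopf, S. U. Stich and M. Jaggi, On matching pursuit and coordinate descent, *Proc. ICML*, 2018.
18. L. Lovász and S. Vempala, The geometry of logconcave functions and sampling algorithms, *Random Structures Algorithms* 30 (2007), 307–358.
19. H. Lu, R. M. Freund and V. Mirrokni, Accelerating greedy coordinate descent methods, *Proc. ICML*, 2018.
20. T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canad. J. Math.* 6 (1954), 393–404.
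21. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
22. Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.
23. S. Shalev-Shwartz and T. Zhang, Stochastic dual coordinate ascent methods for regularized loss minimization, *J. Mach. Learn. Res.* 14 (2013), 567–599.
24. Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* 62 (1967), 626–633.
25. Z. Zhang and S. Sra, Linearly convergent algorithms for nonsmooth problems with unknown smooth pieces, preprint, 2025.
26. D. Zheng and S. Chen, Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions, arXiv:2610.06150, 2026.
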